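\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithmic}
\usepackage{float}
\newfloat{Algorithm}{t}{lop}
\floatstyle{boxed}
\restylefloat{Algorithm}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Forecasting and uncertainty quantification from mirrored exact runs of large heterogeneous account level models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $N$ heterogeneous loan accounts are simulated with a bounded number of independent realisations per account, the estimate of their expected total collections has variance of order $N$, however the realisations are allocated. We show that this order can be reduced without approximating the model, even when the accounts interact.

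We construct a sampler that turns a low-dimensional Gaussian seed into independent payment indicators with exactly the prescribed probabilities. Chosen weighted totals of the indicators follow the seed with a mean squared error that is logarithmic in $N$. Opposite seeds give two mirrored runs of the population. Each has the exact joint law, for any interaction that acts through past payments.

Over a fixed horizon, the average of the two runs has variance $O(\log^2N)$ in the debt recovery model of Baynes et al.\ with its fixed transition capacities. It has variance $O(\log^{d+1}N)$ in logistic mean-field models that are analytic in $d$ covariates. For capacities that are proportional to $N$ and non-degenerate, one extra run gives variance $O(\sqrt{N\log N})$ on average over random populations. In each of these cases, polylogarithmically many runs estimate the whole predictive distribution, with a Wasserstein error of the order of the square root of the variance bound.
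\end{abstract}

\section{Introduction}

Purchasers of distressed debt value their holdings by simulating every account, month by month, and adding up the results. The accounts are numerous, no two are alike, and some of them interact because they compete for limited operational capacity. Baynes, Cotter, Russell, Ryan and Waite \cite{baynes} describe a model of this kind and pose two problems. The first is to estimate the expected collections as precisely as the budget allows, when no account may be left out. The second is to quantify the uncertainty in the realised collections. They optimise the number of independent realisations given to each account, which lowers the variance by a third in their example. They also derive prediction intervals, assuming that the interacting accounts are negligible or have an approximately normal total. They judge an accurate estimate of the full distribution to be out of computational reach.

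With $N$ accounts and a bounded number of realisations per account, any such allocation leaves a variance of order $N$. Dependence between realisations could help, but the usual ways of introducing it are poorly suited to this problem. Ordinary antithetic variates \cite{hm} act on each account separately and in general cannot improve the order, because a payment is a discrete event. Antithetic sampling of aggregate counts \cite{fishman,mwd16,mwd19} is very effective, but it needs a population made up of a few types of identical individuals. A recent scheme that pairs the particles of two simulations \cite{abkin} uses the symmetry of Gaussian increments. Balanced sampling \cite{cube} and array-RQMC \cite{array} make the individuals \emph{within} a run dependent. This changes their joint law, and in general it biases the result once they interact.

In this paper we keep the exact joint law within each run and still cancel the fluctuations of the aggregate. There are three developments. First, we give a sampler, with cost linear in $N$, that generates independent non-identical Bernoulli variables from a Gaussian vector which their weighted totals then follow (Theorem \ref{thm:sampler}). Second, we use it to drive a whole simulation, and we bound the distance between any output and a linear function of the Gaussian seed (Theorem \ref{thm:main}). Two runs with opposite seeds cancel the linear function. Third, runs with seeds at the vertices of a simplex measure its size, and this yields the predictive distribution (Theorem \ref{thm:uq}). The procedure sees only the current states and payment probabilities. It never computes a value function or a mean-field limit.

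Table \ref{tab:rates} lists the resulting rates. In the model of \cite{baynes}, two runs and $O(N\log^2N)$ operations achieve a precision for which the optimal independent allocation needs of order $N/\log^2N$ realisations per account. The same pair of runs serves the total, each month and each of a fixed number of portfolios.

\begin{table}[h]
\centering
\caption{\label{tab:rates}Variance of the mirrored estimator over a fixed horizon. Independent simulation with a bounded number of runs gives order $N$.}
\medskip
\begin{tabular}{p{9.3cm}ll}
Model & Variance & Result\\ \hline
Model of \cite{baynes} with fixed capacities, any population & $O(\log^2N)$ & Theorem \ref{thm:rep}(a)\\
Capacities proportional to $N$ with distinct cut-offs; one extra run; averaged over random populations & $O(\sqrt{N\log N})$ & Theorem \ref{thm:rep}(b)\\
Logistic mean-field model, analytic in $d$ covariates & $O(\log^{d+1}N)$ & Theorem \ref{thm:mf}(a)\\
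Logistic mean-field model, continuous in the covariates & $o(N)$ & Theorem \ref{thm:mf}(c)
\end{tabular}
\end{table}

Several ideas are borrowed. Close couplings of sums with Gaussian variables go back to Koml\'os, Major and Tusn\'ady \cite{kmt}; see \cite{fang} for recent multivariate results. The closest precursors of our sampler are Zhai's replacement of one summand at a time in the presence of a large Gaussian \cite{zhai}, and the Skorokhod embedding method of Eldan, Mikulincer and Zhai \cite{emz}. The latter couples a sum of $N$ independent, identically distributed vectors in the unit ball of $\mathbb{R}^k$ to a Gaussian with mean squared error $O(k\log N)$. We need a finite algorithm that goes from the Gaussian to non-identical summands, and a way to keep two interacting populations aligned from month to month. For the second task we adapt the method of mixtures from the theory of self-normalised processes \cite{aps,dls}. Concentrating the variance of a simulation in a few inputs is familiar from Brownian bridge constructions \cite{cmo}, and the simplex design is that of Genz and Monahan \cite{gm}.

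Section \ref{sec:model} describes the models. Section \ref{sec:err} presents the sampler and the mirrored estimator, and Section \ref{sec:uq} treats uncertainty quantification. Section \ref{sec:rates} gives the rates and Section \ref{sec:limits} gives lower bounds. Section \ref{sec:disc} contains a discussion. The longer proofs are in the appendices.

\section{Account level models}\label{sec:model}

\subsection{Model overview}

There are $N\ge2$ accounts with given initial attributes, and $T$ months. Let $Y_{it}\in\{0,1\}$ indicate whether account $i$ pays in month $t$. At the start of that month the account has a state $S_{it}\in\mathcal S$ and a payment probability $p_{it}$. Both may be arbitrary functions of the indicators of \emph{all} accounts in earlier months. Given those indicators, $Y_{1t},\ldots,Y_{Nt}$ are independent Bernoulli variables with means $p_{it}$ and variances $\nu_{it}=p_{it}(1-p_{it})$.

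A \emph{run} is a random array $(Y_{it})$, and it is \emph{exact} if it has this joint law. An \emph{output} $X$ is any real function of the array, and $\mu=\E X$. Sections \ref{sec:err} and \ref{sec:uq} assume nothing more about the model. The rates of Section \ref{sec:rates} concern the following two examples.

\subsection{The representative model}\label{sec:rep}

In the model of \cite{baynes}, $T=84$. An account has a fixed credit score $C\in\mathbb{R}$, a fixed eligibility flag, a balance of at most $10000$, a segment, and an indicator $Y_-$ of payment in the previous month. While the balance is positive, $\logit p_{it}$ equals
$$
-1+0.1C+2Y_-\,,\qquad 0.4C+2Y_-\,,\qquad -4+0.2C+2Y_-
$$
in Segments 1, 2 and 3 respectively. Once the balance is zero, $p_{it}=0$. A payment is the smaller of $50$ and the balance, and is deducted from the balance.

Call an account a \emph{candidate} if it is eligible, is in Segment 3 and has $Y_-=0$. At the start of month $6m$, for $m=1,\ldots,6$, the $n_m$ candidates with the highest scores move to Segment 1. If there are fewer than $n_m$ candidates they all move, and ties are broken by index. The \emph{capacities} $n_m$ are all $10$ in \cite{baynes}.

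Each account also belongs to one of a fixed number of portfolios. With $X_{it}$ the amount paid and $P_i$ the portfolio, we consider the outputs
\begin{equation}\label{eq:outputs}
X=\sum_{i=1}^N\sum_{t=1}^T w_t(P_i)X_{it}\,,\qquad |w_t|\le1\,.
\end{equation}
These include the total, monthly, discounted and portfolio-level collections.

We write the state as $(z,y)$. The static part $z\in[0,1]^2$ consists of $z_1=1/(1+e^{-C/10})$ and the size $z_2$ of the final instalment as a fraction of $50$. The \emph{label} $y$ records the segment after any move, $Y_-$, the eligibility, the portfolio and the number of instalments outstanding. It takes finitely many values.

\subsection{Mean-field models}\label{sec:mf}

In the second example every account affects every other. The state is $(z,y)$, where $z\in[0,1]^d$ is static and $y$ lies in a finite set. The next label is a function of $t$, $y$ and the account's payment indicator. The probabilities and the output are
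$$
\logit p_{it}=\alpha_t(S_{it})+\beta_t(S_{it})^\top m_t\,,\qquad
m_t=\frac1N\sum_{j=1}^N\psi_t(S_{jt})\,,\qquad
X=\sum_{i,t}r_t(S_{it})Y_{it}\,.
$$
The \emph{coefficients} $\alpha_t,\beta_t,\psi_t,r_t$ are continuous in $z$ and do not depend on $N$. The vector $m_t$ might describe, for example, the workload of a call centre.

\subsection{Estimation of expected collections}

Let $\mathcal I$ be the set of accounts that cannot take part in the segment transitions, and let $\sigma_i^2$ be the variance of the total paid by account $i$. With a budget of $RN$ account realisations, the optimal allocation of \cite{baynes} has variance at least $(\sum_{i\in\mathcal I}\sigma_i)^2/(RN)$. This is of order $N/R$ for the populations considered there, and it is our benchmark.

\section{Seeded simulation and error analysis}\label{sec:err}

Choose a measurable vector of \emph{features} $\phi:\mathcal S\to\mathbb{R}^k$ with Euclidean norm $|\phi|\le1$, for example scaled polynomials in the covariates. The choice affects the variance but never the exactness of the method. Put
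$$
\ell=k\log\Big(1+\frac N{4k}\Big)\le k\log N\,.
$$

\subsection{Simulating one month}

Fix probabilities $p_i$, variances $\nu_i=p_i(1-p_i)$ and vectors $\phi_i$ with $|\phi_i|\le1$. Define
$$
\Sigma_0=I_k\,,\qquad \Sigma_i=\Sigma_{i-1}+\nu_i\phi_i\phi_i^\top\quad(i=1,\ldots,N)\,.
$$
The vector $\sum_i\phi_i(Y_i-p_i)$ has covariance $\Sigma_N-I_k$. We wish to draw a Gaussian vector $W\sim N(0,\Sigma_N)$ first, and then generate independent indicators for which this sum is close to $W$. Algorithm \ref{alg:sampler} does so.

\begin{Algorithm}[hbt]
\begin{algorithmic}[1]
\STATE set $W_N\gets W$
\FOR{$i=N,N-1,\ldots,1$}
\IF{$\nu_i=0$ or $\phi_i=0$}
\STATE draw $Y_i\sim\operatorname{Bernoulli}(p_i)$ and set $W_{i-1}\gets W_i$
\ELSE
\STATE set $s_i\gets1/(\phi_i^\top\Sigma_i^{-1}\phi_i)$ and $x_i\gets s_i\phi_i^\top\Sigma_i^{-1}W_i$
\STATE take a Brownian bridge from $0$ at time $0$ to $x_i$ at time $s_i$; stop it when it first hits $-p_i$ or $1-p_i$, or at time $s_i$ if it hits neither; record the time $\tau_i$ and the position $\eta_i$
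\STATE draw $Y_i\sim\operatorname{Bernoulli}(p_i+\eta_i)$
\STATE if $\tau_i<s_i$ set $g_i\gets(x_i-\eta_i)/\sqrt{s_i-\tau_i}$, and otherwise draw $g_i\sim N(0,1)$
\STATE set $W_{i-1}\gets W_i+(\sqrt{s_i-\nu_i}\,g_i-x_i)\phi_i$
\ENDIF
\ENDFOR
\RETURN $Y_1,\ldots,Y_N$
\end{algorithmic}
\caption{Independent payment indicators from a Gaussian vector $W$\label{alg:sampler}}
\end{Algorithm}

The vector $W_i$ is the fluctuation that accounts $1,\ldots,i$ still have to produce. The bridge tilts account $i$ towards it. If $\tau_i$ were equal to $\nu_i$, the last step would simply subtract $\phi_i(Y_i-p_i)$. The actual step adds a small correction, which makes the remainder exactly Gaussian and independent of $Y_i$.

\begin{theorem}\label{thm:sampler}
If $W\sim N(0,\Sigma_N)$, then Algorithm \ref{alg:sampler} returns independent variables $Y_i\sim\operatorname{Bernoulli}(p_i)$. For every $c\in\mathbb{R}^k$, with $h_i=c^\top\phi_i$,
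$$
\E\Big\{\sum_{i=1}^Nh_i(Y_i-p_i)-c^\top W\Big\}^2\le2|c|^2+2\max_ih_i^2\,\log\det\Sigma_N\,,
$$
and $\log\det\Sigma_N\le\ell$.
\end{theorem}

The proof is in Appendix \ref{app:sampler}. No condition is placed on the probabilities or on the arrangement of the $\phi_i$.

With rank-one updates of $\Sigma_i^{-1}$, the algorithm takes $O(Nk^2+k^3)$ operations. The path of the bridge is not needed, only $(\tau_i,\eta_i)$. The law of this pair is given by the classical method of images, in series of the kind treated in \cite{devroye}. We count one such draw as one operation and assume exact real arithmetic.

\subsection{Simulating the whole horizon}

In month $t$ the matrix $\Sigma_N$ is
$$
A_t=I_k+\sum_{i=1}^N\nu_{it}\phi(S_{it})\phi(S_{it})^\top\,.
$$
It varies between runs, so we align its square root with that of a \emph{reference run}, whose matrices we denote by $A_t^0$. The reference may be a pilot run completed beforehand, a run advanced alongside, or the run itself. A \emph{seeded run} generates month $t$ from a seed $Z_t\in\mathbb{R}^k$ by calling Algorithm \ref{alg:sampler} with
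\begin{equation}\label{eq:root}
W=G_tZ_t\,,\qquad G_t=(A_t^0)^{1/2}\big\{(A_t^0)^{-1/2}A_t(A_t^0)^{-1/2}\big\}^{1/2}\,.
\end{equation}
Note that $G_tG_t^\top=A_t$. We require the following.
\begin{itemize}
\item[(S)] Given the earlier seeds, the history of the run and of its reference before month $t$, and the whole pilot if there is one, $Z_t\sim N(0,I_k)$. The random numbers used inside Algorithm \ref{alg:sampler} are fresh.
\end{itemize}

The error bound involves a measure of the dependence between accounts. A \emph{configuration} is a list $\omega=(S_i,\nu_i)_{i\le N}$ in $(\mathcal S\times[0,\frac14])^N$, and $\omega_t$ denotes the configuration of an exact run in month $t$. Define
\begin{align}
\delta(\omega,\tilde\omega)&=\sum_{i=1}^N\big\{\nu_i+\tilde\nu_i-2\sqrt{\nu_i\tilde\nu_i}\,I(S_i=\tilde S_i)\big\}\,,\notag\\
\Xi_t&=\inf\big\{\E\delta(\omega_t,\tilde\omega)+\KL(\text{law of }\tilde\omega\,\|\,\Pi)\big\}\,.\label{eq:Xi}
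\end{align}
Here $\KL$ is relative entropy. The infimum is over random configurations $\tilde\omega$ coupled to $\omega_t$, and over laws $\Pi$ under which the $N$ entries are independent. Thus $\Xi_t=0$ for independent accounts. If a model can be coupled to one with independent accounts so that on average $D$ entries differ, then $\Xi_t\le D/2$.

For vectors $c_1,\ldots,c_T\in\mathbb{R}^k$ put $h_t=c_t^\top\phi$ and $L_c=\sum_{i,t}h_t(S_{it})(Y_{it}-p_{it})$. Define
\begin{equation}\label{eq:E}
\cE(X)=\min_{c_1,\ldots,c_T}\Big[2\Var(X-L_c)+\sum_{t=1}^T\big\{8|c_t|^2+12\|h_t\|_\infty^2(\ell+14\,\Xi_t)\big\}\Big]\,.
\end{equation}
The minimum exists because the expression is continuous and coercive. One may think of $h_t(s)$ as the eventual effect on $X$ of one more payment in month $t$ by an account in state $s$. The quantity $\cE(X)$ depends only on the law of a single ordinary run, and the algorithm does not use the minimiser.

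\begin{theorem}\label{thm:main}
Under (S), a seeded run is exact. Suppose also that its reference run is exact. Let $X$ be any output, let $c_1,\ldots,c_T$ attain the minimum in \eqref{eq:E}, and put $b_t=(A_t^0)^{1/2}c_t$. Then
$$
\E\Big(X-\mu-\sum_{t=1}^Tb_t^\top Z_t\Big)^2\le\cE(X)\,.
$$
\end{theorem}

The proof is in Appendix \ref{app:main}.

\subsection{Mirrored runs}

Draw independent standard normal seeds $Z_1,\ldots,Z_T$. The first run uses these seeds and is its own reference. The second uses the seeds $-Z_1,\ldots,-Z_T$, with the first run as its reference. Let $X$ and $X'$ be the two outputs.

\begin{corollary}\label{cor:mirror}
Both runs are exact. For every output, the estimator $\hat\mu=(X+X')/2$ is unbiased and
$$
\Var(\hat\mu)\le\min\{\cE(X),\Var(X)\}\,.
$$
\end{corollary}

\begin{proof}
Condition (S) holds for both runs, and they share the vectors $b_t$. The linear terms in Theorem \ref{thm:main} therefore cancel, and $\hat\mu-\mu$ is the average of two errors with mean square at most $\cE(X)$. It is also the average of $X-\mu$ and $X'-\mu$, which gives the second bound.
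\end{proof}

In particular every account receives an unbiased valuation, and the valuations add up to the forecast for the population.

\section{Uncertainty quantification}\label{sec:uq}

Now take an ordinary pilot run as the reference. The stacked vector $b=(b_1,\ldots,b_T)$, of length $J=kT$, is then fixed before the seeds are drawn. Theorem \ref{thm:main} says that $X$ is close to a $N(\mu,|b|^2)$ variable, and it remains to measure $|b|$.

Let $a_0,\ldots,a_J$ be unit vectors forming a regular simplex in $\mathbb{R}^J$. Draw a uniformly distributed orthogonal matrix $O$ and a radius $\rho>0$ with $\rho^2\sim\chi^2_J$, independently of each other and of the pilot. For $j=0,\ldots,J$, perform a seeded run with the stacked seed $Z^{(j)}=\rho Oa_j$, and call its output $X^{(j)}$. Set
\begin{equation}\label{eq:simplex}
\hat\mu=\frac1{J+1}\sum_{j=0}^JX^{(j)}\,,\qquad
\hat\sigma^2=\frac J{\rho^2}\,\frac1{J+1}\sum_{j=0}^J(X^{(j)}-\hat\mu)^2\,.
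\end{equation}
We measure accuracy by the Wasserstein distance $\mathcal W_2$, which is the root mean square difference between two quantile functions. Let $z_q$ denote the standard normal $q$-quantile.

\begin{theorem}\label{thm:uq}
Suppose that $J\ge3$. All the runs are exact, and for every output
$$
\E\,\mathcal W_2\big(N(\hat\mu,\hat\sigma^2),\ \text{\rm law of }X\big)\le4\sqrt{\cE(X)}\,.
$$
Suppose further that $\cE(X)=o(\Var X)$ as $N\to\infty$. Then, conditionally on the simulations, the probability that $\hat\mu\pm z_{(1+p)/2}\,\hat\sigma$ contains an independent realisation of $X$ converges in probability to $p$.
\end{theorem}

The proof is in Appendix \ref{app:uq}. The coverage holds for the simulations actually performed. With a bounded number of independent realisations per account, the error in the centre of the interval is comparable to its width, so the nominal coverage is attained only on average over the simulations.

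\section{Rates for population and portfolio-level forecasts}\label{sec:rates}

Consider states $(z,y)\in[0,1]^d\times\mathcal Y$ with $\mathcal Y$ finite. The \emph{polynomial features of order} $(k_1,\ldots,k_d)$ are the Chebyshev products
$$
I(y=y')\prod_{l=1}^dk_l^{-1/2}\cos\{j_l\arccos(2z_l-1)\}\,,\qquad y'\in\mathcal Y\,,\quad 0\le j_l<k_l\,.
$$
There are $k=|\mathcal Y|k_1\cdots k_d$ of them, and $|\phi|\le1$.

\subsection{The representative model}

For $\theta\in\mathbb{R}^6$, the \emph{threshold model} replaces the capacity rule by the rule that a candidate moves in month $6m$ if $C\ge\theta_m$. We study two regimes.
\begin{itemize}
\item[(R1)] The capacities do not depend on $N$. The initial attributes are arbitrary.
\item[(R2)]
\begin{itemize}
\item[(i)] The initial attributes of the accounts are independent draws from a fixed distribution. The score has a positive, continuously differentiable density and is independent of the other attributes. Balances are at least $500$, and an account is eligible and in Segment 3 with positive probability.
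\item[(ii)] There are distinct real numbers $\theta_1^*,\ldots,\theta_6^*$ such that $n_m=\lfloor q_mN\rfloor$, where $q_m$ is the probability that a random account moves in month $6m$ in the threshold model with $\theta=\theta^*$.
\end{itemize}
\end{itemize}
The population of \cite{baynes} satisfies (R2)(i). The vector $q$ is a locally Lipschitz function of the thresholds, so the requirement that they be distinct excludes only a null set of capacity fractions.

Under (R2) we first make one ordinary preliminary run and record the lowest score $\hat\theta_m^0$ that moves in month $6m$. The six indicators $I(C\ge\hat\theta_m^0)$ are then appended to each account's label.

\begin{theorem}\label{thm:rep}
In the representative model, use polynomial features of order $(\lceil K\log N\rceil,2)$, where $K$ is a sufficiently large constant. Let $X$ be an output of the form \eqref{eq:outputs}.
\begin{itemize}
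\item[(a)] Under (R1), $\cE(X)=O(\log^2N)$, uniformly over populations and weights.
\item[(b)] Under (R2), the mean of $\cE(X)$ over the population and the preliminary run is $O(\sqrt{N\log N})$.
\end{itemize}
\end{theorem}

Here $k=O(\log N)$. A mirrored pair therefore costs $O(N\log^2N)$ operations, and Theorem \ref{thm:uq} uses $O(\log N)$ runs. The runs do not depend on the weights in \eqref{eq:outputs}. The allocation of \cite{baynes}, in contrast, must trade the precision of the total against that of individual months and portfolios.

Under (R2), the total of any portfolio of positive probability has variance of order at least $N$, since the payments of the last month alone contribute that much. Theorems \ref{thm:uq} and \ref{thm:rep}(b) then show that this total is asymptotically normal, in probability over populations. The eligible accounts that start in Segment 3 form such a portfolio. This proves, under (R2), the normality of the dependent block that is assumed in \cite[condition (R5b)(iv)]{baynes}.

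\subsection{Mean-field models}

\begin{theorem}\label{thm:mf}
In the model of Section \ref{sec:mf}, with $T$ fixed, use polynomial features of order $(n,\ldots,n)$. The following hold uniformly over initial states.
\begin{itemize}
\item[(a)] If the coefficients are analytic in $z$ on a neighbourhood of $[0,1]^d$, and $n=\lceil K\log N\rceil$ with $K$ a sufficiently large constant, then $\cE(X)=O(\log^{d+1}N)$.
\item[(b)] If they are $r$ times continuously differentiable on $[0,1]^d$, and $n=\lceil N^{1/(2r+d)}\rceil$, then $\cE(X)=O(N^{d/(2r+d)}\log N)$.
\item[(c)] If they are only continuous, $n\to\infty$ and $n^d\log N=o(N)$, then $\cE(X)=o(N)$.
\end{itemize}
\end{theorem}

The strength of the interaction is not restricted, although it affects the constants. Theorems \ref{thm:rep} and \ref{thm:mf} are proved in Appendix \ref{app:rates}.

\section{Limits to variance reduction}\label{sec:limits}

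Three examples with $T=1$ show which features of these results cannot be avoided.

\begin{proposition}\label{prop:lower}
\begin{itemize}
\item[(a)] Let $p_i=p$ and $X=\sum_iY_i$. Suppose that the $R$ realisations of each account are coupled in any way, but different accounts are simulated independently. Then the average output has variance at least $N\operatorname{dist}(Rp,\mathbb{Z})^2/R^2$.
\item[(b)] For every $k\le N$ there are independent accounts and $k$ features with the following property. For any coupling of two exact runs, some output has $\cE(X)\le8k+12\ell$ and $\Var\{(X+X')/2\}\ge k/16$.
\item[(c)] Let $p_i=1/2$ and $X=\min(\sum_iY_i,N/2)$. For fixed $R$, the average of any $R$ coupled exact runs has variance of order at least $N$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:lower}. By (a), the coupling must act across accounts. By (b), the dependence on $k$ in Corollary \ref{cor:mirror} is optimal up to a factor $\log N$. Part (c) describes a capacity that exactly matches the expected demand. It shows that an approximate linearity condition, such as the first term of \eqref{eq:E}, is needed.

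\section{Discussion}\label{sec:disc}

An exact run must reproduce the natural variability of the collections, which is of order $\sqrt N$. We have shown that nearly all of this variability can be placed in a short Gaussian seed, provided that the effect of a payment varies smoothly across accounts and the interaction is regular. It can then be cancelled to estimate the mean, or measured to estimate the distribution. If the features are badly chosen or the interaction is irregular, the mirrored estimator is still unbiased and no worse than a single run. For independent accounts with few states, dynamic programming is an alternative. The present method requires only that the draws of the payment indicators be replaced in an existing simulator.

The rates are asymptotic, and we report no numerical study. The constants grow with the horizon and the number of labels, both of which are large in the representative model. In particular, the $kT+2$ runs of Theorem \ref{thm:uq} will be practical only with a parsimonious set of features, and \eqref{eq:E} quantifies the price of such a choice. The gain is for aggregates. An individual valuation rests on two realisations, and can be refined by averaging independent pairs.

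We do not know whether the logarithm in Theorem \ref{thm:sampler} can be removed at the same cost, and we do not claim that the rates in Theorems \ref{thm:rep} and \ref{thm:mf} are optimal. Proportional capacities with coinciding cut-offs are not covered. Proposition \ref{prop:lower}(c) suggests that they call for a nonlinear function of the seed to be used as a control variate.

\appendix

\section{Proof of Theorem \ref{thm:sampler}}\label{app:sampler}

Accounts with $\nu_i=0$ or $\phi_i=0$ are drawn independently and contribute nothing to the error, so we discard them. We first analyse one step of the algorithm, omitting the index $i$ where possible. Put
$$
r=s-\nu\,,\qquad v=s\Sigma_i^{-1}\phi\,,\qquad \lambda=\sqrt{(s-\tau)/r}\,,\qquad \xi=Y-p\,.
$$
Then $v^\top\phi=1$. The Sherman--Morrison formula and the matrix determinant lemma give
\begin{equation}\label{eq:sm}
r=\frac1{\phi^\top\Sigma_{i-1}^{-1}\phi}\ge1\,,\qquad \det\Sigma_i=\Big(1+\frac\nu r\Big)\det\Sigma_{i-1}\,.
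\end{equation}

\begin{lemma}\label{lem:step}
Suppose that $W_i\sim N(0,\Sigma_i)$.
\begin{itemize}
\item[(a)] We have $Y\sim\operatorname{Bernoulli}(p)$. The vector $W_{i-1}$ is $N(0,\Sigma_{i-1})$ and is independent of $(\tau,\eta,Y)$. Moreover
\begin{equation}\label{eq:inverse}
W_i=W_{i-1}+\{\eta+(\lambda-1)v^\top W_{i-1}\}\phi\,.
\end{equation}
\item[(b)] We have $\E\eta=0$ and $\E\eta^2=\E\eta\xi=\E\tau$. The number
$$
\kappa=\E(\eta-\xi)^2+r\E(\lambda-1)^2=2(s-\E\tau-r\E\lambda)
$$
satisfies $\kappa\le\nu/(3r)$ and $2\kappa\le\E\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
The variable $x=v^\top W_i$ has variance $s$, and its covariance with $W_i$ is $s\phi$. Hence $W_i-x\phi$ is independent of $x$ and has covariance $\Sigma_i-s\phi\phi^\top$. A bridge whose endpoint is $N(0,s)$ is a Brownian motion $B$ on $[0,s]$, and $B$ is independent of $W_i-x\phi$.

Continue $B$ beyond time $s$, and let $\tau^*$ be its exit time from $(-p,1-p)$. Then $\tau=\min(\tau^*,s)$ and $\eta=B_\tau$. Starting from $\eta$, the upper exit has probability $p+\eta$, so we may take $\xi=B_{\tau^*}$. Optional stopping gives the law of $Y$ and the first assertions of (b). It also gives the standard moments
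$$
\E\tau^*=\nu\,,\qquad \Var(\tau^*)=\nu\{p^2+(1-p)^2\}/3\le\nu/3\,.
$$

By the strong Markov property, $g$ is standard normal and independent of $(\tau,\eta,Y)$. Therefore $W_{i-1}=(W_i-x\phi)+\sqrt r\,g\phi$ is independent of $(\tau,\eta,Y)$ and is Gaussian, with covariance $\Sigma_i-s\phi\phi^\top+r\phi\phi^\top=\Sigma_{i-1}$. Also $v^\top W_{i-1}=\sqrt r\,g$ and $x=\eta+\lambda\sqrt r\,g$, which gives \eqref{eq:inverse}.

The two expressions for $\kappa$ agree because $\E(\eta-\xi)^2=\nu-\E\tau$ and $r\lambda^2=s-\tau$. The first of them can be written
$$
\kappa=\E\big\{\tau^*-\tau+(\sqrt{s-\tau}-\sqrt r)^2\big\}\,.
$$
If $\tau^*\le s$, the term in braces is $(\tau^*-\nu)^2/(\sqrt{s-\tau^*}+\sqrt r)^2$. If $\tau^*>s$, it is $\tau^*-\nu$, which exceeds $r$. In both cases it is at most $(\tau^*-\nu)^2/r$. So $\kappa\le\nu/(3r)\le\nu/3$, and $\E\tau\ge\nu-\kappa\ge2\kappa$.
\end{proof}

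\begin{proof}[Proof of Theorem \ref{thm:sampler}]
Apply Lemma \ref{lem:step}(a) for $i=N,\ldots,1$, conditionally on the triples $(\tau_j,\eta_j,Y_j)$ with $j>i$. It shows that the $N$ triples and $W_0\sim N(0,I_k)$ are mutually independent. This proves the first claim.

Define $u_N=c$ and, recursively,
$$
\alpha_i=\phi_i^\top u_i\,,\qquad u_{i-1}=u_i+(\lambda_i-1)\alpha_iv_i\,.
$$
The vector $u_i$ is a bounded function of the triples with index greater than $i$. By \eqref{eq:inverse}, $u_i^\top W_i=\alpha_i\eta_i+u_{i-1}^\top W_{i-1}$. With $e_i=u_i-c$, summation gives
$$
c^\top(W-W_0)-\sum_ih_i\xi_i=\sum_i(\alpha_i\eta_i-h_i\xi_i)+e_0^\top W_0\,.
$$
The terms on the right are martingale differences, taken in the order $i=N,\ldots,1$ with the last term at the end. The mean square $Q$ of the left side is therefore finite and equals
\begin{equation}\label{eq:Q}
Q=\sum_i\E(\alpha_i\eta_i-h_i\xi_i)^2+\E e_0^\top\Sigma_0e_0\,.
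\end{equation}

The matrix $\Sigma_i-s_i\phi_i\phi_i^\top=\Sigma_{i-1}-r_i\phi_i\phi_i^\top$ annihilates $v_i$, so its quadratic form takes the same value at $e_i$ and $e_{i-1}$. Since $\phi_i^\top e_i=\alpha_i-h_i$ and $\phi_i^\top e_{i-1}=\lambda_i\alpha_i-h_i$,
$$
e_{i-1}^\top\Sigma_{i-1}e_{i-1}-e_i^\top\Sigma_ie_i=r_i(\lambda_i\alpha_i-h_i)^2-s_i(\alpha_i-h_i)^2\,.
$$
For fixed $\alpha$ and $h$, Lemma \ref{lem:step}(b) gives
$$
\E\{(\alpha\eta-h\xi)^2+r(\lambda\alpha-h)^2\}-s(\alpha-h)^2=2\alpha h(s-\E\tau-r\E\lambda)=\kappa\alpha h\,,
$$
because the terms in $\alpha^2$ and $h^2$ cancel. As $e_N=0$, summing over $i$ yields
\begin{equation}\label{eq:Q2}
Q=\sum_i\kappa_ih_i\E\alpha_i\,.
\end{equation}

Next, $\eta$ and $\eta-\xi$ are uncorrelated, so $\E(\alpha\eta-h\xi)^2\ge(\alpha-h)^2\E\tau\ge2\kappa(\alpha-h)^2$. By \eqref{eq:Q}, $\sum_i\kappa_i\E(\alpha_i-h_i)^2\le Q/2$. Inserting $\alpha h\le\frac54h^2+(\alpha-h)^2$ in \eqref{eq:Q2}, we obtain $Q\le\frac54\sum_i\kappa_ih_i^2+Q/2$. Hence
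$$
Q\le\frac56\max_ih_i^2\sum_i\frac{\nu_i}{r_i}\le\max_ih_i^2\,\log\det\Sigma_N\,,
$$
by \eqref{eq:sm} and the inequality $\frac56x\le\log(1+x)$ on $[0,\frac14]$. The stated bound follows since $\E(c^\top W_0)^2=|c|^2$. Finally, $\operatorname{tr}\Sigma_N\le k+N/4$, so $\log\det\Sigma_N\le\ell$ by the inequality of arithmetic and geometric means.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We must compare the matrices of two runs whose joint law is complicated. The next lemma uses only their common marginal law.

\begin{lemma}\label{lem:gram}
Let $\omega$ and $\omega'$ each have the law of $\omega_t$, with any dependence between them, and let $A$ and $A'$ be the corresponding matrices. For $c\in\mathbb{R}^k$ put $h=c^\top\phi$ and
$$
\Delta=c^\top(A-A')(A+A')^{-1}(A-A')c\,.
$$
Then $\E\Delta\le\|h\|_\infty^2(\ell+42\,\Xi_t)$.
\end{lemma}

\begin{proof}
If $h=0$ then $\Delta=0$. Otherwise we may scale $c$ so that $\|h\|_\infty=1$. Fix $\tilde\omega$ and $\Pi$ as in \eqref{eq:Xi}. Generate $\tilde\omega'$ from $\omega'$ by the conditional law that generates $\tilde\omega$ from $\omega$. Write $D=\delta(\omega,\tilde\omega)+\delta(\omega',\tilde\omega')$.

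For $u\in\mathbb{R}^k$ let $q(u)=2u^\top(A-A')c-u^\top(A+A')u$. Let $g$ be the function $u^\top\phi$ truncated to $[-1,1]$, and let $f_\pm=\pm2gh-g^2$. The maps $x\mapsto\pm2xh-x^2$ are concave with maximisers in $[-1,1]$, so truncation cannot decrease them. Thus
$$
q(u)+2|u|^2\le\sum_i\nu_if_+(S_i)+\sum_i\nu_i'f_-(S_i')\,.
$$

Put $\tilde f_\pm=\pm2gh-g^2/2$, and let $\delta_i$ be the $i$th summand of $\delta(\omega,\tilde\omega)$. We claim that
$$
\nu_if_\pm(S_i)\le\tilde\nu_i\tilde f_\pm(\tilde S_i)+21\delta_i\,.
$$
If $S_i\ne\tilde S_i$, this holds because $\delta_i=\nu_i+\tilde\nu_i$ and both functions are bounded by $3$. If $S_i=\tilde S_i$, then $|\nu_i-\tilde\nu_i|\le\delta_i+2\sqrt{\delta_i\tilde\nu_i}$ and $|f_\pm|\le3|g|$, so
$$
(\nu_i-\tilde\nu_i)f_\pm\le3\delta_i+6\sqrt{\delta_i\tilde\nu_i}\,|g|\le21\delta_i+\tilde\nu_ig^2/2\,.
$$
This proves the claim. With $F_\pm(u,\tilde\omega)=\sum_i\tilde\nu_i\tilde f_\pm(\tilde S_i)$, it follows that
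\begin{equation}\label{eq:q}
q(u)\le-2|u|^2+F_+(u,\tilde\omega)+F_-(u,\tilde\omega')+21D\,.
\end{equation}

Let $m_\pm(u)=\E_\Pi e^{F_\pm}$. By independence this is a product of $N$ factors $m_{\pm,i}$. Since $\cosh x\le e^{x^2/2}$ and $\tilde\nu_i\le1/4$,
$$
\frac{m_{+,i}+m_{-,i}}2=\E_\Pi\big\{e^{-\tilde\nu_ig^2/2}\cosh(2\tilde\nu_igh)\big\}\le1\,.
$$
Hence $m_+(u)m_-(u)\le1$. Define the mixtures
$$
M_\pm(\tilde\omega)=\pi^{-k/2}\int\frac{e^{F_\pm(u,\tilde\omega)}}{m_\pm(u)}\,e^{-|u|^2}\,du\,,
$$
which have mean one under $\Pi$. A Gaussian integral, \eqref{eq:q} and the Cauchy--Schwarz inequality give
$$
\det\Big(\frac{A+A'}2\Big)^{-1/2}e^{\Delta/2}=\pi^{-k/2}\int e^{q(u)/2}\,du\le e^{21D/2}\sqrt{M_+(\tilde\omega)M_-(\tilde\omega')}\,.
$$
The matrix $(A+A')/2$ has trace at most $k+N/4$, so its log determinant is at most $\ell$. Therefore
$$
\Delta\le\ell+21D+\log M_+(\tilde\omega)+\log M_-(\tilde\omega')\,.
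$$
By the variational inequality $\E_Pf\le\KL(P\|\Pi)+\log\E_\Pi e^f$, each logarithm has expectation at most $\KL(\text{law of }\tilde\omega\,\|\,\Pi)$. Also $\E D=2\E\delta(\omega,\tilde\omega)$. Taking expectations and then the infimum in \eqref{eq:Xi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on the information listed in (S). It determines $A_t$ and $A_t^0$, and given it $G_tZ_t\sim N(0,A_t)$. By Theorem \ref{thm:sampler}, the indicators of month $t$ are conditionally independent with means $p_{it}$. These means depend only on the run's own past, so the run is exact.

Put $\epsilon_t=\sum_ih_t(S_{it})(Y_{it}-p_{it})-b_t^\top Z_t$. These are martingale differences, with sum $L_c-\sum_tb_t^\top Z_t$. Let $H=(A_t^0)^{-1/2}A_t(A_t^0)^{-1/2}$. By \eqref{eq:root},
$$
c_t^\top G_tZ_t-b_t^\top Z_t=b_t^\top(H^{1/2}-I)Z_t\,.
$$
Since $(\sqrt x-1)^2\le(x-1)^2/(x+1)$ for $x>0$, the conditional mean square of this difference is at most
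$$
b_t^\top(H-I)(H+I)^{-1}(H-I)b_t=c_t^\top(A_t-A_t^0)(A_t+A_t^0)^{-1}(A_t-A_t^0)c_t\,.
$$
Both runs are exact, so Lemma \ref{lem:gram} applies. Together with Theorem \ref{thm:sampler}, it gives
$$
\E\epsilon_t^2\le2\big(2|c_t|^2+2\|h_t\|_\infty^2\ell\big)+2\|h_t\|_\infty^2(\ell+42\,\Xi_t)=4|c_t|^2+6\|h_t\|_\infty^2(\ell+14\,\Xi_t)\,.
$$
As $\E L_c=0$, the mean square in the theorem is at most $2\Var(X-L_c)+2\sum_t\E\epsilon_t^2\le\cE(X)$.
\end{proof}

\section{Proof of Theorem \ref{thm:uq}}\label{app:uq}

\begin{proof}
Each $Z^{(j)}$ is $N(0,I_J)$ and independent of the pilot. So (S) holds for each run separately, and each run is exact given the pilot. By Theorem \ref{thm:main},
$$
X^{(j)}=\mu+b^\top Z^{(j)}+e_j\,,\qquad \E e_j^2\le\cE(X)\,,
$$
where $b$ depends only on the pilot. Given the pilot, this couples the law of $X$ with $N(\mu,|b|^2)$. The expected Wasserstein distance between these two laws is therefore at most $\sqrt{\cE(X)}$.

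The simplex satisfies $\sum_ja_j=0$ and $\sum_ja_ja_j^\top=(J+1)I_J/J$. Hence the numbers $b^\top Z^{(j)}$ have average zero and average square $\rho^2|b|^2/J$. It follows that $\hat\mu-\mu$ is the average of the $e_j$, so $\E|\hat\mu-\mu|\le\sqrt{\cE(X)}$. The triangle inequality in $\mathbb{R}^{J+1}$, applied to \eqref{eq:simplex}, gives
$$
\big|\hat\sigma-|b|\big|\le\frac{\sqrt J}\rho\Big(\frac1{J+1}\sum_je_j^2\Big)^{1/2}\,.
$$
Since $\E(J/\rho^2)=J/(J-2)\le3$, the Cauchy--Schwarz inequality bounds the expectation by $\sqrt{3\cE(X)}$. The distance between $N(\hat\mu,\hat\sigma^2)$ and $N(\mu,|b|^2)$ is at most $|\hat\mu-\mu|+\big|\hat\sigma-|b|\big|$. The first claim follows because $2+\sqrt3<4$.

Let $w$ be the distance in the statement. We have $|\hat\sigma-\sqrt{\Var X}|\le w$, so the further hypothesis implies that $w/\hat\sigma\to0$ in probability. Given the simulations, the law of $(X-\hat\mu)/\hat\sigma$ is within Wasserstein distance $w/\hat\sigma$ of $N(0,1)$. This proves the second claim.
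\end{proof}

\section{Proofs of Theorems \ref{thm:rep} and \ref{thm:mf}}\label{app:rates}

We use the theorems of Jackson and Bernstein \cite{timan}. They concern the error of best uniform approximation on $[0,1]^d$ by polynomials of degree less than $n$ in each variable. This error tends to zero uniformly over a bounded equicontinuous family. It is $O(n^{-r})$ uniformly over a family that is bounded in $C^r$. It is $O(e^{-an})$, for some $a>0$, uniformly over a bounded family of holomorphic functions on a fixed complex neighbourhood of the cube.

For functions $h_t^*$ on $\mathcal S$, write $L^*=\sum_{i,t}h_t^*(S_{it})(Y_{it}-p_{it})$.

\begin{lemma}\label{lem:poly}
Suppose that each $h_t^*$ is within $\varepsilon\le1$, in the uniform norm, of a linear combination of the polynomial features. Then
$$
\cE(X)=O\big\{\Var(X-L^*)+N\varepsilon^2+k\log N+\textstyle\sum_t\Xi_t\big\}\,,
$$
with a constant that depends only on $d$, $T$ and an upper bound for the $\|h_t^*\|_\infty$.
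\end{lemma}

\begin{proof}
Let $h_t=c_t^\top\phi$ be the approximants. The Chebyshev polynomials are orthogonal under the arcsine law and have squared norms at least $1/2$. Hence $|c_t|^2\le2^dk\|h_t\|_\infty^2$. The summands of $L^*-L_c$ are uncorrelated, so $\Var(L^*-L_c)\le TN\varepsilon^2/4$. Now substitute in \eqref{eq:E}.
\end{proof}

Below, $s^0$ and $s^1$ denote the states that follow $s$ after non-payment and payment, before any segment transition.

\begin{proof}[Proof of Theorem \ref{thm:rep}(a)]
Let $r_t(s)$ be the weighted amount of a payment from state $s$. Let $V_t(s)$ be the expected contribution to $X$, from month $t$ onwards, of an account in state $s$ that is never moved, with $V_{T+1}=0$. Put
\begin{equation}\label{eq:hstar}
h_t^*(s)=r_t(s)+V_{t+1}(s^1)-V_{t+1}(s^0)\,.
\end{equation}
If $p$ is the payment probability in state $s$, then $r_t(s)Y+V_{t+1}(s^Y)-V_t(s)=h_t^*(s)(Y-p)$. Summing over accounts and months shows that $X-L^*$ equals the constant $\sum_iV_1(S_{i1})$ plus one bounded term for each move. There are at most $\sum_mn_m$ moves, so $\Var(X-L^*)=O(1)$.

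Drive the model, and the model without moves, by the same uniform random numbers. The latter has independent accounts, and only the moved accounts differ. Hence $\Xi_t\le\sum_mn_m/2$.

For a given label, the payment probability is zero or has the form
$$
\frac{e^uz_1^j}{e^uz_1^j+(1-z_1)^j}\,,\qquad j\in\{1,2,4\}\,,
$$
with $u$ constant. This rational function has no pole on $[0,1]$. The probabilities do not involve $z_2$, and the amounts are affine in $z_2$. So, for each label, $h_t^*$ is affine in $z_2$, and it is bounded and holomorphic in $z_1$ on a fixed neighbourhood of $[0,1]$. For $K$ large enough we may take $\varepsilon=O(N^{-1/2})$ in Lemma \ref{lem:poly}. Since $k=O(\log N)$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}(b)]
Put $\gamma=\sqrt{(\log N)/N}$. Expectations here include the draw of the population and the preliminary run.

\emph{Step 1: shadow prices.} Let $U_i$ consist of the attributes of account $i$ and the $84$ uniform random numbers that decide its payments. The $U_i$ are independent and identically distributed. In the threshold model, let $x(U_i,\theta)$ be the account's contribution to $X$, and let $a_m(U_i,\theta)$ indicate that it moves in month $6m$. They depend on $\theta$ only through the \emph{pattern} $(I(C_i\ge\theta_m))_{m\le6}$. Let $\bar x(\theta)$ and $\bar a(\theta)$ be their means.

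Near $\theta^*$ the order of the thresholds is fixed. Each mean is then a sum of integrals of continuously differentiable functions between consecutive thresholds, so it is twice continuously differentiable. The Jacobian of $\bar a$ is triangular, because $a_m$ does not depend on later thresholds. Its $m$th diagonal entry is minus the density of the score at $\theta_m$, multiplied by the probability that an account with this score is a candidate in month $6m$. That probability is positive, since an eligible account in Segment 3 may pay just before each earlier transition and at no other time. The Jacobian is therefore invertible, and we can choose $\zeta\in\mathbb{R}^6$ so that the mean of
$$
f(U,\theta)=x(U,\theta)-\zeta^\top a(U,\theta)
$$
has zero gradient at $\theta^*$.

\emph{Step 2: the realised cut-offs.} Drive the true model by the same $U_i$. Let $\hat\theta_m$ be the lowest score that moves in month $6m$, or $+\infty$ if none does. The scores are almost surely distinct, so the run coincides with the threshold model at $\hat\theta$. We claim that there are constants $K_1\le\cdots\le K_6$ such that, with probability $1-O(N^{-2})$, every capacity is filled and $|\hat\theta_m-\theta_m^*|\le K_m\gamma$ for all $m$.

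Suppose that this holds for the transitions before the $m$th. Count the candidates in month $6m$ with score at least $u$. The counts in the true model and in the threshold model at $\theta^*$ differ by at most the number of scores within $K_{m-1}\gamma$ of an earlier threshold. That number is $O(N\gamma)$ with the required probability, by Hoeffding's inequality. The count in the threshold model is binomial with mean $N\bar a_m(\theta_1^*,\ldots,\theta_{m-1}^*,u)$, and is likewise within $O(N\gamma)$ of its mean. At $u=\theta_m^*$ this mean is $Nq_m$, and its derivative in $u$ is negative and of order $N$. For $K_m$ large enough, the true count therefore exceeds $n_m$ at $u=\theta_m^*-K_m\gamma$ and is less than $n_m$ at $u=\theta_m^*+K_m\gamma$. The claim follows by induction. It also applies to the preliminary cut-offs $\hat\theta^0$.

\emph{Step 3: linearisation.} When all capacities are filled, $X=\sum_m\zeta_mn_m+\sum_if(U_i,\hat\theta)$. For large $N$ and $\|\theta-\theta^*\|_\infty\le K_6\gamma$, the patterns of an account at $\theta$ and $\theta^*$ differ in at most one entry. Hence
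$$
f(U,\theta)-f(U,\theta^*)=\sum_{m=1}^6d_m(U)\{I(C\ge\theta_m)-I(C\ge\theta_m^*)\}\,,
$$
where the $d_m$ are bounded and do not depend on $\theta$. By Step 1, the mean of this difference is $O(\gamma^2)$.

As $\theta_m$ varies, the $m$th summand ranges over a VC-subgraph class of bounded index, with an envelope $F$ that satisfies $\E F^2=O(\gamma)$. For such a class, the maximal inequality \cite[Theorem 2.14.1]{vw} states that $\E\sup_g[\sum_i\{g(U_i)-\E g\}]^2=O(N\E F^2)$. On the exceptional event of Step 2, all the sums involved are $O(N)$. Therefore
\begin{equation}\label{eq:bahadur}
\E\Big\{X-\sum_m\zeta_mn_m-\sum_if(U_i,\theta^*)\Big\}^2=O(N\gamma+N^2\gamma^4+1)=O(N\gamma)\,.
\end{equation}

\emph{Step 4: conclusion.} Use tildes for the threshold model at $\theta^*$. Given the population, its accounts are independent Markov chains. Telescoping as in part (a), $\sum_if(U_i,\theta^*)$ equals a function of the population plus
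$$
\tilde L=\sum_{i,t}h_t^{o_i}(\tilde S_{it})(\tilde Y_{it}-\tilde p_{it})\,.
$$
Here $o_i$ is the pattern of account $i$ at $\theta^*$, and $h_t^o(s)$ is the effect of a payment on the conditional mean of $f$ for an account with pattern $o$. As before, each $h_t^o$ is affine in $z_2$, and bounded and holomorphic in $z_1$. Define $h_t^*(s)=h_t^o(s)$, where $o$ is the preliminary pattern stored in the label of $s$. We may again take $\varepsilon=O(N^{-1/2})$.

Suppose that the patterns of an account at $\theta^*$, $\hat\theta$ and $\hat\theta^0$ agree. Then it has the same path in both models and contributes equally to $L^*$ and $\tilde L$. By Step 2, the expected number of other accounts is $O(N\gamma)$. This gives $\E\Xi_t=O(N\gamma)$. Given the population, the preliminary run and the earlier uniform numbers, the summands of $L^*-\tilde L$ in a given month are bounded, centred and independent. So $\E(L^*-\tilde L)^2=O(N\gamma)$.

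Together with \eqref{eq:bahadur}, this shows that the variance of $X-L^*$, given the population and the preliminary run, has mean $O(N\gamma)$. Since $N\gamma=\sqrt{N\log N}$, Lemma \ref{lem:poly} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mf}]
Let $p_t(s,m)$ be the payment probability in state $s$ when the aggregate is $m$, and let $P_t^m$ be the corresponding transition kernel. Let $\pi_t$ be the empirical distribution of the states. Define a deterministic flow by
$$
\bar\pi_1=\pi_1\,,\qquad \bar m_t=\bar\pi_t\psi_t\,,\qquad \bar\pi_{t+1}=\bar\pi_tP_t^{\bar m_t}\,.
$$
For a bounded function $f$,
$$
(\pi_{t+1}-\bar\pi_{t+1})f=(\pi_{t+1}-\pi_tP_t^{m_t})f+\pi_t(P_t^{m_t}-P_t^{\bar m_t})f+(\pi_t-\bar\pi_t)P_t^{\bar m_t}f\,.
$$
The first term is an average of conditionally independent, centred, bounded variables. The second is $O(\|f\|_\infty|m_t-\bar m_t|)$, where $m_t-\bar m_t=(\pi_t-\bar\pi_t)\psi_t$. Induction on $t$ gives
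\begin{equation}\label{eq:chaos}
\E\{(\pi_t-\bar\pi_t)f\}^4=O(\|f\|_\infty^4N^{-2})\,.
\end{equation}

Set $V_{T+1}=0$. Working backwards, define $h_t^*$ by \eqref{eq:hstar} and put
$$
f_t(s)=h_t^*(s)\nabla_mp_t(s,\bar m_t)\,,\qquad
V_t(s)=V_{t+1}(s^0)+p_t(s,\bar m_t)h_t^*(s)+\psi_t(s)^\top\bar\pi_tf_t\,.
$$
The last term of $V_t$ is the effect of an account on all the others. Taylor's theorem gives
\begin{align*}
&\sum_i\big\{r_t(S_{it})Y_{it}+V_{t+1}(S_{i,t+1})-V_t(S_{it})-h_t^*(S_{it})(Y_{it}-p_{it})\big\}\\
&\qquad=N\pi_t\big[h_t^*\{p_t(\cdot,m_t)-p_t(\cdot,\bar m_t)\}\big]-Nm_t^\top\bar\pi_tf_t\\
&\qquad=-N\bar m_t^\top\bar\pi_tf_t+N(m_t-\bar m_t)^\top(\pi_t-\bar\pi_t)f_t+O(N|m_t-\bar m_t|^2)\,.
\end{align*}
The first term in the last line is deterministic, and the other two have bounded mean square by \eqref{eq:chaos}. Summing over $t$ shows that $\Var(X-L^*)=O(1)$.

To bound $\Xi_t$, let $\tilde\omega$ have the true states, with the variances $\tilde\nu_i$ computed from $\bar m_t$ in place of $m_t$. The function $\sqrt{p(1-p)}$ is Lipschitz in $\logit p$, so $\E\delta(\omega_t,\tilde\omega)=O(N\E|m_t-\bar m_t|^2)=O(1)$. Let $\Pi$ be the law that $\tilde\omega$ would have if every aggregate in the dynamics were replaced by its deterministic value. This is a product law. The relative entropy between two Bernoulli laws is at most one eighth of the squared difference of their logits. The chain rule and the data processing inequality therefore give
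$$
\KL(\text{law of }\tilde\omega\,\|\,\Pi)=O\Big(N\sum_{t'<t}\E|m_{t'}-\bar m_{t'}|^2\Big)=O(1)\,.
$$
Hence $\Xi_t=O(1)$.

For each label, $h_t^*$ is built from the coefficients by finitely many sums, products and compositions with the logistic function. The parameters $\bar m_{t'}$ and $\bar\pi_{t'}f_{t'}$ that appear lie in a bounded set that does not depend on $N$. In case (c) these functions therefore form a bounded equicontinuous family, and in case (b) they are bounded in $C^r$. In case (a) they are bounded and holomorphic on a fixed neighbourhood of the cube, chosen so small that the logits have imaginary part less than $\pi/2$ in absolute value. Lemma \ref{lem:poly} gives $\cE(X)=O(N\varepsilon^2+n^d\log N)$, with $\varepsilon=O(e^{-an})$, $O(n^{-r})$ and $o(1)$ in cases (a), (b) and (c). The stated choices of $n$ give the three results.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

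\begin{proof}
(a) The sum of the $R$ indicators of one account is an integer with mean $Rp$. Its variance is at least $\operatorname{dist}(Rp,\mathbb{Z})^2$, and these variances add over the accounts.

(b) Divide the accounts into $k$ non-empty groups, in each of which the probabilities sum to $1/4$. Take the group indicators as features. Let $e_j$ be the number of payments in group $j$ over both runs, minus its mean $1/2$. Then $|e_j|\ge1/2$. Averaging over $c\in\{-1,1\}^k$ shows that $\E(\sum_jc_je_j)^2\ge k/4$ for some $c$. For $X=\sum_ic^\top\phi_iY_i$, the average of the two runs then has variance at least $k/16$. The same $c$ in \eqref{eq:E} gives $\cE(X)\le8k+12\ell$.

(c) Let $Q_j=N/2-X^{(j)}\ge0$ be the unused capacity in run $j$, and let $\bar Q$ be the average over the runs. Then $\E\bar Q\le\sqrt N/2$. By the central limit theorem, the event $Q_1\ge R\sqrt N$ has a positive limiting probability. On this event $\bar Q-\E\bar Q\ge\sqrt N/2$.
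\end{proof}

\end{document}
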